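\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\logit}{logit}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\head}[1]{\begin{center}\textsc{#1}\end{center}}
\begin{document}

\begin{center}
{\LARGE\bf The Effective Cluster Size for Mean Parameters with Clustered Binary Data and a Constant Odds Ratio}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{ABSTRACT}

\noindent This paper determines how far large clusters can improve the hierarchical estimator of Gao \& Yi (2012) for marginal logistic regression. We assume a constant pairwise odds ratio $\phi>1$ and a fixed number of bounded covariates, drawn independently for each cluster member, with the means distributed continuously over an interval $I$. For $n$ clusters of size $m$, the oracle variance of every nonzero slope has exact order
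$$(\log m)^{(1+3\kappa)/2}/(nm^{\kappa}).$$
The exponent $\kappa\in(0,1)$ is a harmonic measure of $I$ in an ellipse determined by $\phi$. With higher-order associations unspecified, no estimator has a better worst-case rate, even if it is given $\phi$ and the true submodel. A one-step estimator attains the rate whenever $n\ge m$. In contrast, for every $\phi>1$ we construct a joint distribution at which second-order estimating equations, with weights tuned to that distribution, have asymptotic variance of order $1/(nm)$ for all coefficients. At this distribution, estimating the mean first loses a factor of order $m$ for the intercept.

\head{1. Introduction}

Clustered binary responses are commonly described by a logistic regression for the means together with a model for the pairwise odds ratios (Lipsitz, Laird \& Harrington, 1991; Carey, Zeger \& Diggle, 1993). Associations of higher order are left unspecified. Gao \& Yi (2012) proposed to select and estimate the two structures hierarchically, treating the mean first by penalized generalized estimating equations (GEE). In their Theorem 2, the mean estimator is root-$n$ consistent, with the covariance of the first-order GEE of Liang \& Zeger (1986) on the true submodel. They name school and community studies as further applications. Clusters in such studies can be large, so the dependence of this covariance on the cluster size $m$ matters.

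Several extensions of GEE theory are available. Wang (2011) and Wang, Zhou \& Qu (2012) allow a diverging number of covariates. Xie \& Yang (2003) and Hansen \& Lee (2019) allow growing clusters, and normalize the estimator by a matrix whose order depends on the model. Hansen \& Lee give examples of sample means with various rates. On efficiency, Chamberlain (1987) implies that correctly weighted first-order GEE is optimal when only the mean is modelled. That bound does not cover estimators that also exploit the association model, such as the second-order equations of Liang, Zeger \& Qaqish (1992), although their numerical comparisons found little gain for the mean parameters. Chaganty \& Joe (2006) study which odds ratios are compatible with given means. To our knowledge, neither the order of the GEE information in $m$ nor the corresponding minimax rate has been found for the odds ratio model.

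We find both for a constant odds ratio $\phi>1$, with bounded covariates that vary independently within clusters and give a continuous range of means. One might expect the slope of such a covariate to have variance of order $1/(nm)$. We show that for a nonzero slope a cluster is worth only about $m^\kappa$ observations, where $0<\kappa<1$. For instance, $\kappa<0.27$ when $\phi=2$ and the means range over $[0.2,0.8]$. A least favorable joint distribution shows that no procedure improves this order uniformly. A second joint distribution shows that a simultaneous procedure can improve it pointwise by a power of $m$.

Section 2 gives the model. Section 3 develops an expansion of the covariance and defines the exponent. Section 4 states the theorems, and Section 5 discusses their scope. The regularity conditions and all proofs are in the appendices.

\head{2. Notation and Model Formulation}

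We observe $n$ independent and identically distributed clusters of size $m\ge2$. Cluster $i$ has binary responses $Y_i=(Y_{i1},\dots,Y_{im})^T$ and covariates $x_i=(x_{i1},\dots,x_{im})$. The $x_{ij}$ are independent copies of a vector $x\in\mathbb R^p$ whose first coordinate is 1. The model is
\begin{equation}\label{model}
\logit\mu_{ij}=x_{ij}^T\beta,\qquad \phi_{ijk}=\phi>1\quad(j\ne k),
\end{equation}
where $\mu_{ij}=E(Y_{ij}\mid x_i)$ and $\phi_{ijk}$ is the odds ratio of $Y_{ij}$ and $Y_{ik}$ given $x_i$. Any conditional distribution of $Y_i$ given $x_i$ that satisfies (\ref{model}) is called an \emph{admissible law}. The coordinates of $\beta$ other than the first are the \emph{slopes}. We drop the index $i$ when considering one cluster.

Fix a value $\beta_0$ satisfying the conditions in Appendix A. In particular, the means under $\beta_0$ have a density $f$ on an interval $I=[a_0,a_1]\subset(0,1)$. Let $C_i=\partial\mu_i/\partial\beta^T$ and $B_i=\mathrm{cov}(Y_i\mid x_i)$, and put
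$$H_m=E(C_i^TB_i^{-1}C_i),$$
evaluated at $(\beta_0,\phi)$. For fixed $m$, the first-order GEE estimator has asymptotic covariance $H_m^{-1}/n$ under every admissible law. When $x$ is reduced to the intercept and the covariates with nonzero slopes, this is the oracle covariance in Theorem 2 of Gao \& Yi (2012), with the intercept retained.

We write $V(u)=u(1-u)$ and $e=(1,0,\dots,0)^T$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on $\beta_0$, $\phi$ and the law of $x$, but never on $n$ or $m$. For matrices they refer to the order of quadratic forms.

\head{3. Methodology}
\head{3.1 Objectives and Issues}

We have three objectives: a) to find the order of $H_m$; b) to decide whether any estimator has a better worst-case rate for the slopes; c) to decide whether an estimator can do better at a particular admissible law.

The joint success probability of two responses with means $u$ and $v$ is the Plackett (1965) copula $\nu(u,v)$, which solves
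$$\nu(1-u-v+\nu)=\phi(u-\nu)(v-\nu).$$
Let $K(u,v)=\nu(u,v)-uv$. Then
\begin{equation}\label{B}
B=D+\{K(\mu_j,\mu_k)\}_{j,k=1}^m,\qquad D=\mathrm{diag}\{\mu_j-\nu(\mu_j,\mu_j)\},
\end{equation}
and the diagonal entries of $D$ are bounded away from zero. The difficulty in a) is that the kernel $K$ has infinite rank.

For b) and c) we need joint distributions that satisfy (\ref{model}) exactly for every $m$. We obtain them from random functions $Q:I\to[0,1]$, independent of the covariates, such that
\begin{equation}\label{Q}
EQ(u)=u,\qquad \mathrm{cov}\{Q(u),Q(v)\}=K(u,v).
\end{equation}
Given $Q$ and the covariates, let the $Y_j$ be independent with success probabilities $Q(\mu_j)$. By (\ref{Q}) this law is admissible. We call it the law \emph{generated by} $Q$.

\head{3.2 An Expansion of the Covariance}

Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$. For $k\ge1$, Legendre's differential equation gives
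$$\ell_k(u):=\int_0^uL_k=V(u)h_k(u),\qquad h_k=-\frac{L_k'}{k(k+1)}.$$
Thus $V\ell_k''=-k(k+1)\ell_k$ and $\int_0^1\ell_jh_k=1\{j=k\}/\{k(k+1)\}$. Put
$$t=1-\frac1\phi,\qquad \pi_N=(1-t)t^N,\qquad \rho=\Big(\frac{\sqrt\phi+1}{\sqrt\phi-1}\Big)^{1/2}.$$
For $0\le i\le N$, let $P_{N,i}$ be the $\mathrm{Beta}(i+1,N-i+1)$ distribution function. These functions average over $i$ to the identity. The spectral decomposition of the Bernstein--Durrmeyer kernel (Derriennic, 1981), integrated in both variables, states that
\begin{equation}\label{KN}
K_N(u,v):=\frac1{N+1}\sum_{i=0}^N\{P_{N,i}(u)-u\}\{P_{N,i}(v)-v\}
=\sum_{k=1}^N\lambda_{N,k}\ell_k(u)\ell_k(v),
\end{equation}
where $\lambda_{N,k}=N!(N+1)!/\{(N-k)!(N+k+1)!\}$. We set $\lambda_{N,k}=0$ for $k>N$.

The function $uv+K_N(u,v)$ is the order statistics copula of Baker (2008), and Baker (2014) studies mixtures of these copulas with Bessel and Poisson weights. Geometric weights give the Plackett copula. We include a proof, as we know no reference.

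\begin{lem}\label{expansion}
Let $\lambda_k=\sum_N\pi_N\lambda_{N,k}$. Then
$$K(u,v)=\sum_{N\ge0}\pi_NK_N(u,v)=\sum_{k\ge1}\lambda_k\ell_k(u)\ell_k(v).$$
The $\lambda_k$ are nonincreasing, and $\lambda_k\asymp k^{1/2}\rho^{-2k}$.
\end{lem}

\head{3.3 The Exponent}

Consider the ellipse
$$\Omega=\{z\in\mathbb C:\ |z|+|1-z|<(1-1/\phi)^{-1/2}\}.$$
Let $\omega$ be the harmonic function on $\Omega\setminus I$ with boundary values 1 on $I$ and 0 on $\partial\Omega$. Equivalently, $\omega(z)$ is the probability that planar Brownian motion started at $z$ hits $I$ before leaving $\Omega$. Define
\begin{equation}\label{M}
\kappa=\max\{\omega(0),\omega(1)\}\in(0,1),\qquad M=\frac{m^\kappa}{(\log m)^{(1+3\kappa)/2}}.
\end{equation}

Remark 1: The idea behind (\ref{M}) is the following. By Lemma \ref{expansion}, a constant odds ratio acts like a random perturbation of the mean curve that is analytic in $\Omega$. A change in $\beta$ is hard to detect if this perturbation can imitate it. Rescaling $\beta_0$ moves the means in the direction $V(u)\logit u$, which has branch points at the two foci of $\Omega$ and can be imitated only approximately. That harmonic measure governs such approximation problems is classical (Walsh, 1935; see Trefethen, 2020, for the related problem of analytic continuation).

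Remark 2: Let $I=[(1-w)/2,(1+w)/2]$. The ellipse with the same major axis as $\Omega$ and with foci at the ends of $I$ contains $\Omega$. The maximum principle therefore gives
$$\kappa\le1-\frac{\mathrm{arccosh}(1/w)}{\mathrm{arccosh}(t^{-1/2}/w)}.$$
For $I=[0.2,0.8]$ this yields $\kappa<0.27$ at $\phi=2$ and $\kappa<0.14$ at $\phi=4$.

\head{4. Theory}

We begin with the covariance of the hierarchical estimator.

\begin{thm}\label{thm1}
Under model (\ref{model}) and the conditions in Appendix A, uniformly in $m\ge2$ and $d\in\mathbb R^p$,
$$d^TH_m^{-1}d\asymp(d^Te)^2+\frac{(d^T\beta_0)^2}{M}+\frac{\|d\|^2}{m}.$$
\end{thm}

Three orders thus occur in one regression. The asymptotic variance has order $1/n$ for the intercept and $1/(nM)$ for each nonzero slope. It has order $1/(nm)$ for a ratio of two nonzero slopes, and for a zero slope left in the model. If the correlation were constant instead of the odds ratio, the explicit inverse of an exchangeable correlation matrix would give order $1/(nm)$ throughout.

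Next we consider arbitrary estimators. Since $B_i$ depends on $\beta$, products of responses carry information that the first-order equations do not use. The following theorem shows that this information cannot improve the worst-case rate.

\begin{thm}\label{thm2}
Assume model (\ref{model}) and the conditions in Appendix A.

(a) There is $c>0$ with the following property. For all $n\ge1$ and $m\ge2$ there are admissible laws $P_{\beta_0}$ and $P_{\beta'}$, with the same odds ratio $\phi$ and the same set of nonzero slopes, such that for every nonzero slope $\beta_l$ and every estimator $\hat\beta_l$,
$$\max_{\beta\in\{\beta_0,\beta'\}}P_\beta\{|\hat\beta_l-\beta_l|\ge c(nM)^{-1/2}\}\ge\frac14.$$
If $n\ge m$, then $\|\beta'-\beta_0\|\le m^{-1/2}$.

(b) There is a one-step GEE estimator, which uses neither $\phi$ nor the true submodel, such that
$$n(\hat\beta-\beta)^TH_m(\hat\beta-\beta)=O_p(1)\qquad(n\to\infty),$$
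uniformly over $2\le m\le n$, over $\|\beta-\beta_0\|\le m^{-1/2}$ and over all admissible laws for $(\beta,\phi)$. In particular, $\hat\beta_l-\beta_l=O_p\{(nM)^{-1/2}\}$ for every slope.
\end{thm}

Hence $(nM)^{-1/2}$ is the local minimax rate for a nonzero slope when $n\ge m$, including the logarithmic factor. No choice of penalty, tuning rule or estimating equation can improve it. Finally, we show that the hierarchical estimator can still be far from efficient at a particular law.

\begin{thm}\label{thm3}
Assume model (\ref{model}) and the conditions in Appendix A. There are a random function $Q^*$ satisfying (\ref{Q}) and, for each $m\ge2$, a system of $p$ estimating equations for $\beta$ with the following properties. The equations have degree at most two in the responses, and their weights are computed from $\beta_0$, $\phi$ and the law of $x$.

(a) The equations are unbiased at every parameter value and under every admissible law. Under any admissible law for $(\beta_0,\phi)$, as $n\to\infty$ with $m$ fixed, they have a root such that $\sqrt n(\hat\beta-\beta_0)$ is asymptotically normal with mean zero. With the weights held fixed, the limit is unchanged if $\phi$ is replaced by a root-$n$ consistent estimator.

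(b) Under the law generated by $Q^*$, all eigenvalues of the limiting covariance matrix are of exact order $1/m$.
\end{thm}

At this law, the variance of the hierarchical estimator exceeds that of the second-order estimator by a factor of order $m$ for the intercept and $m/M$ for each nonzero slope. By Chamberlain (1987), any estimator that is regular in the model specifying only the mean has limiting covariance at least $H_m^{-1}$, and so loses at least as much.

\head{5. Conclusion}

Under a constant odds ratio $\phi>1$ and the conditions of Appendix A, the effective cluster size for a nonzero slope is the quantity $M$ in (\ref{M}). Estimating the mean first achieves the best worst-case order, while its pointwise loss can grow as a power of $m$.

The results concern orders in $m$, and we have not evaluated the constants. Bounded covariates are essential to the argument, since it needs $I$ to stay away from the foci. We have not shown that the lower bound is attained when $n$ is much smaller than $m$, and we have not determined the minimax rate for the intercept. Because its weights depend on the true parameter, Theorem \ref{thm3} describes attainable local efficiency and is not a ready procedure.

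\head{Appendix A: Regularity Conditions}

Define the random variable $\mu$ by $\logit\mu=x^T\beta_0$. We assume:

1) The dimension $p\ge2$ is fixed and $x$ is bounded.

2) The variable $\mu$ takes values in $I=[a_0,a_1]$, where $0<a_0<a_1<1$. It has a density satisfying $f(u)\gtrsim\{(u-a_0)(a_1-u)\}^\gamma$ on $I$ for some $\gamma\ge0$.

3) If $b^Tx$ is almost surely a function of $\mu$, then $b\in\mathrm{span}\{e,\beta_0\}$.

These conditions hold, for example, if the nonconstant covariates are uniform on a box and some slope is nonzero. They are inherited by any submodel containing the intercept and the nonzero slopes, and they imply that $E(xx^T)$ is nonsingular. Put $\tilde x=x-E(x\mid\mu)$. By 3), the null space of $E(\tilde x\tilde x^T)$ is exactly $\mathrm{span}\{e,\beta_0\}$.

\head{Appendix B: Auxiliary Results}

\noindent\textbf{Proof of Lemma \ref{expansion}}
\begin{proof}
Put $X=uv$, $X'=(1-u)(1-v)$ and $\Delta=1-2t(X+X')+t^2(X-X')^2$. The Plackett density is
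\begin{align*}
\nu_{uv}&=\frac{\phi\{1+(\phi-1)(u+v-2uv)\}}{[\{1+(\phi-1)(u+v)\}^2-4\phi(\phi-1)uv]^{3/2}}\\
&=(1-t)\frac{1-t(X+X')}{\Delta^{3/2}}=(1-t)\frac{\partial}{\partial t}\frac{t}{\Delta^{1/2}}.
\end{align*}
The generating function of the Legendre polynomials gives
$$\Delta^{-1/2}=\sum_{N\ge0}t^N\sum_{i=0}^N\binom Ni^2X^iX'^{N-i}.$$
Hence $\nu_{uv}=\sum_N\pi_N(N+1)^{-1}\sum_iP_{N,i}'(u)P_{N,i}'(v)$. Integration and (\ref{KN}) give both expansions. The double series converges absolutely because $|\ell_k|\le1$ and $\lambda_{N,k}\le1$. Monotonicity follows from $\lambda_{N,k+1}/\lambda_{N,k}=(N-k)/(N+k+2)$.

Next, $\lambda_{k+j,k}=(k+1)\binom{k+j+1}{j}\int_0^1s^{k+j}(1-s)^k\,ds$. Summing over $j$ gives
$$\lambda_k=(1-t)(k+1)\int_0^1\Big\{\frac{ts(1-s)}{1-ts}\Big\}^k\frac{ds}{(1-ts)^2}.$$
The expression in braces has a unique, nondegenerate interior maximum, equal to $(1-\sqrt{1-t})^2/t=\rho^{-2}$. Laplace's method completes the proof.
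\end{proof}

Let $\zeta$ map $\Omega\setminus I$ conformally onto an annulus $1<|\zeta|<R$, with $I$ corresponding to the inner circle. By symmetry we may take $\zeta$ real on the real axis, with $\zeta_0:=\zeta(0)<-1$ and $\zeta_1:=\zeta(1)>1$. Since $\omega=1-\log|\zeta|/\log R$,
$$R_*:=\min(|\zeta_0|,\zeta_1)=R^{1-\kappa}.$$
Let $E_r$ be the open ellipse with foci $\pm1$ and semiaxes summing to $r$. By Schwarz reflection, $\chi=(\zeta+1/\zeta)/2$ extends to a conformal map of $\Omega$ onto $E_R$ that sends $I$ onto $[-1,1]$. Note also that $z\mapsto2z-1$ maps $\Omega$ onto $E_\rho$.

For a function $F$ analytic near $I$, define the coefficients $[F]_j$ by $F=\sum_{j\ge0}[F]_jT_j\circ\chi$, where $T_j$ is the Chebyshev polynomial. Let $\cG$ be the real Hilbert space of functions $g=\sum_{k\ge1}c_kh_k$ with $\|g\|_\cG^2=\sum c_k^2/\lambda_k<\infty$.

\begin{lem}\label{norm}
The space $\cG$ consists of the series $g=\sum_j[g]_jT_j\circ\chi$ with real coefficients for which the right side below is finite, and
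$$\|g\|_\cG^2\asymp\sum_{j\ge0}(1+j)^{3/2}R^{2j}[g]_j^2.$$
\end{lem}

\begin{proof}
The polynomials $q_k=-\{(k+1)(k+2)\}^{1/2}h_{k+1}$, $k\ge0$, are orthonormal for the weight $V$. Put $w_k=(1+k)^{3/4}\rho^k$. By Lemma \ref{expansion}, $\|\sum c_kq_k\|_\cG^2\asymp\sum w_k^2c_k^2$.

Up to a factor of order $(1+k)^{-1/2}$, $q_k(u)$ is the Gegenbauer polynomial $C_k^{3/2}(2u-1)$, and
$$C_k^{3/2}(\cos\theta)=\sum_{i=0}^kb_ib_{k-i}\cos\{(k-2i)\theta\},\qquad b_i=\frac{(3/2)_i}{i!}\asymp(1+i)^{1/2}.$$
So the coefficient of $T_j(2u-1)$ in $q_k$ is $O\{(1+k-j)^{1/2}\}$ for $j\le k$. By orthonormality, the coefficient of $q_j$ in $T_k(2u-1)$ is at most 1 in absolute value. Both changes of basis are triangular, and $w_j/w_k\le\rho^{j-k}$ for $j\le k$. By Young's inequality, both are bounded in the weighted norm. Thus
$$\Big\|\sum_jd_jT_j(2u-1)\Big\|_\cG^2\asymp\sum_jw_j^2d_j^2.$$

Parametrize $\partial\Omega$ by $2z-1=(\rho e^{i\theta}+\rho^{-1}e^{-i\theta})/2$. The boundary values of the last series have Fourier coefficients $d_j\rho^{\pm j}/2$ at frequencies $\pm j\ne0$. Therefore $\cG$ is, with equivalent norm, the space of functions that are analytic in $\Omega$, continuous on its closure and real on the real axis, with boundary values in the Sobolev space $W^{3/4,2}$ of the circle.

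The right side in the lemma describes the same space in the parametrization $\zeta(z)=Re^{i\theta}$. As $\partial\Omega$ is analytic, the two parametrizations differ by a smooth diffeomorphism of the circle. Such a map preserves $W^{3/4,2}$ up to equivalence of norms.
\end{proof}

Let $k_m$ be the least positive integer with $k_m^{3/2}R^{2k_m}\ge m$. Then $k_m\asymp\log m$ and $k_m^{3/2}R^{2k_m}\asymp m$, so that
\begin{equation}\label{balance}
mk_m^{-2}R_*^{-2k_m}\asymp mk_m^{-2}(k_m^{3/2}/m)^{1-\kappa}\asymp M.
\end{equation}
Fix $R'\in(R_*,R)$, and let $\Omega'=\chi^{-1}(E_{R'})$, which is relatively compact in $\Omega$.

The functions $z/\{\chi(z)-\chi(0)\}$ and $(1-z)/\{\chi(1)-\chi(z)\}$ are analytic and zero-free in $\Omega$, so their logarithms are analytic there. Together with the identity $\log(1-2ys+s^2)=-2\sum_{j\ge1}T_j(y)s^j/j$ at $s=1/\zeta_0$ and $s=1/\zeta_1$, this gives
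\begin{equation}\label{logit}
[\logit]_j=\frac2j(\zeta_1^{-j}-\zeta_0^{-j})+O(R'^{-j}),\qquad j\ge1.
\end{equation}

\begin{lem}\label{approx}
Let $F=\logit-\eta$ for a fixed constant $\eta$. For every real polynomial $G$ and every $m\ge2$ there is a polynomial $g$ with
$$\|g\|_\cG+\sqrt m\,\sup_I|FG-g|\lesssim\sqrt M\,\sup_{\Omega'}|G|.$$
The implied constant does not depend on $G$.
\end{lem}

\begin{proof}
Normalize so that $\sup_{\Omega'}|G|=1$. Then $|[G]_i|\le2R'^{-i}$. By (\ref{logit}), $|[F]_j|\lesssim\tau_j$, where $\tau_j=(1+|j|)^{-1}R_*^{-|j|}$ for $j\in\mathbb Z$. We have $2T_iT_j=T_{i+j}+T_{|i-j|}$ and $\tau_{j-i}\le\tau_j(1+|i|)R_*^{|i|}$. Since $R'>R_*$, it follows that $|[FG]_j|\lesssim\tau_j$.

Let $g=\sum_{j\le k_m}[FG]_jT_j\circ\chi$. Summing geometrically varying terms and using Lemma \ref{norm},
$$\sup_I|FG-g|\lesssim\tau_{k_m},\qquad\|g\|_\cG^2\lesssim k_m^{3/2}R^{2k_m}\tau_{k_m}^2\asymp m\tau_{k_m}^2.$$
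Now apply (\ref{balance}). Polynomials are dense in $\cG$, whose norm dominates the supremum on $I$, so $g$ may be replaced by a polynomial.
\end{proof}

\head{Appendix C: Proof of the Theorems}

\noindent\textbf{Proof of Theorem \ref{thm1}}
\begin{proof}
Write $b=se+s'\beta_0+b_\perp$, with $b_\perp$ orthogonal to $e$ and $\beta_0$, and let $\|b\|_H^2=b^TH_mb$. We prove that
\begin{equation}\label{three}
\|b\|_H^2\asymp s^2+Ms'^2+m\|b_\perp\|^2.
\end{equation}
Since $1\lesssim M\lesssim m$, the theorem then follows by taking dual norms.

First consider the upper bound. By (\ref{B}) and Lemma \ref{expansion}, $B=D+\Phi\Phi^T$ with $\Phi_{jk}=\lambda_k^{1/2}\ell_k(\mu_j)$. For $g\in\cG$, the vector $\{V(\mu_j)g(\mu_j)\}_j$ equals $\Phi c$ for a sequence $c$ with $\|c\|=\|g\|_\cG$. Also $\Phi^TB^{-1}\Phi$ has norm at most 1, and $B^{-1}$ has bounded norm. Hence any vector $y$ with $y_j=V(\mu_j)F(\mu_j)$ satisfies
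$$(y^TB^{-1}y)^{1/2}\lesssim\|g\|_\cG+\sqrt m\,\sup_I|F-g|.$$
The vector $Ce$ corresponds to $F=1$, which lies in $\cG$. The vector $C\beta_0$ corresponds to $F=\logit$, to which Lemma \ref{approx} applies with $G=1$. Finally, $\|Cb_\perp\|^2\lesssim m\|b_\perp\|^2$. So, for every configuration of covariates,
\begin{equation}\label{upper}
b^TC^TB^{-1}Cb\lesssim s^2+Ms'^2+m\|b_\perp\|^2.
\end{equation}

For the lower bound we use three inequalities. As the eigenvalues of $B$ are at most $m/4$,
\begin{equation}\label{low1}
\|b\|_H^2\ge4E\{V(\mu)^2(x^Tb)^2\}\gtrsim\|b\|^2.
\end{equation}
The other two come from the Cauchy--Schwarz inequality
\begin{equation}\label{CS}
\|b\|_H^2\ge\{E(a^TCb)\}^2/E(a^TBa),
\end{equation}
where $a\in\mathbb R^m$ may depend on the covariates. Take $a_j=b^T\tilde x_j$. The off-diagonal entries of $B$ depend only on the means, so they contribute nothing to $E(a^TBa)$. Both expectations in (\ref{CS}) then equal $mE\{V(\mu)(b^T\tilde x)^2\}$, and
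\begin{equation}\label{low2}
\|b\|_H^2\gtrsim m\|b_\perp\|^2.
\end{equation}

It remains to treat the direction $\beta_0$. Let $k$ be the odd member of $\{k_m,k_m+1\}$, fix an integer $J\ge2\gamma+1$, and define
\begin{align*}
\Lambda(F)&=\sum_{j=0}^J(-1)^j\binom Jj[F]_{k+2j}\\
&=\frac2\pi\int_0^\pi F\{\chi^{-1}(\cos\theta)\}\,\mathrm{Re}\{e^{ik\theta}(1-e^{2i\theta})^J\}\,d\theta.
\end{align*}
The weight in this integral is at most $(2\sin\theta)^J$ in absolute value. With $u=\chi^{-1}(\cos\theta)$ we have $|d\theta/du|\lesssim1/\sin\theta$ and $f(u)\gtrsim\sin^{2\gamma}\theta$. Therefore
$$\Lambda(F)=E\{A(\mu)V(\mu)F(\mu)\}$$
for a function $A$ that is bounded uniformly in $m$.

By Lemma \ref{norm}, the squared norm of $\Lambda$ as a functional on $\cG$ satisfies
$$\sum_l\lambda_l\Lambda(h_l)^2\lesssim k^{-3/2}R^{-2k}\le1/m.$$
With $a_j=A(\mu_j)$ we obtain $E(a^TC\beta_0)=m\Lambda(\logit)$ and
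$$E(a^TBa)=mE\{A(\mu)^2V(\mu)\}+m(m-1)\sum_l\lambda_l\Lambda(h_l)^2\lesssim m.$$
Since $k$ is odd, (\ref{logit}) gives
$$\Lambda(\logit)=\frac2k\big\{\zeta_1^{-k}(1-\zeta_1^{-2})^J+|\zeta_0|^{-k}(1-\zeta_0^{-2})^J\big\}+O(k^{-2}R_*^{-k}).$$
Both leading terms are positive, so $\Lambda(\logit)\gtrsim k^{-1}R_*^{-k}$ for large $m$. By (\ref{CS}) and (\ref{balance}), $\|\beta_0\|_H^2\gtrsim M$. For bounded $m$ this follows from (\ref{low1}).

Finally, (\ref{upper}), (\ref{low1}) and (\ref{low2}) show that $\|se\|_H+\|b_\perp\|_H\lesssim\|b\|_H$. The triangle inequality then gives $|s'|\sqrt M\lesssim\|s'\beta_0\|_H\lesssim\|b\|_H$, which completes (\ref{three}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}(a)}
\begin{proof}
We first construct a random function with a smooth distribution in every direction $\ell_k$. For an integer $N_0\ge1$ put
$$\lambda_k'=\sum_{N>N_0}\pi_N\lambda_{N,k}.$$
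These numbers are positive and equal $\lambda_k$ for $k>N_0$, so $\lambda_k'\asymp\lambda_k$ for fixed $N_0$. By dominated convergence, $\sum_k\lambda_k'^{1/2}\to0$ as $N_0\to\infty$.

Let $Z$ be a random polynomial. It equals $P_{N,i}$ with probability $\pi_N/(N+1)$ for $1\le N\le N_0$ and $0\le i\le N$, and equals the identity otherwise. The identity has probability at least $1/\phi$. By (\ref{KN}) and Lemma \ref{expansion},
\begin{equation}\label{Z}
EZ(u)=u,\qquad\mathrm{cov}\{Z(u),Z(v)\}=K(u,v)-\sum_k\lambda_k'\ell_k(u)\ell_k(v).
\end{equation}
Let $\epsilon_1,\epsilon_2,\dots$ be independent of each other and of $Z$, with mean 0 and variance 1. Give them a common, compactly supported, continuously differentiable density $\varpi$ with finite Fisher information; a rescaled squared cosine will do. Put $\xi=\sum_k\lambda_k'^{1/2}\epsilon_k\ell_k$. Fix $N_0$ so large that $\sqrt\phi\,|\xi|\le\min(a_0,1-a_1)/2$ always holds.

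When $Z$ is not the identity, let $\sigma_Z$ be a small constant in $(0,1)$. When $Z$ is the identity, choose $\sigma_Z$ so that $E\sigma_Z^2=1$; this value lies in $[1,\sqrt\phi]$. By (\ref{Z}),
$$Q=Z+\sigma_Z\xi$$
satisfies (\ref{Q}). Each of the finitely many values of $Z$ maps $I$ into $(0,1)$. So, if the constant is small enough, $Q$ maps $I$ into a fixed compact subset of $(0,1)$.

Next we choose a path of parameters. Let $\eta$ be the logit of the midpoint of $I$, and set
$$\beta_\delta=(1-\delta)\beta_0+\delta\eta e,\qquad0\le\delta\le1/2.$$
The means $\mu_j=\mu_j(\delta)$ remain in $I$. With $F=\logit-\eta$,
$$d\mu_j/d\delta=-(1-\delta)^{-1}V(\mu_j)F(\mu_j).$$
Let $P_\delta$ be the law generated by $Q$ at $\beta_\delta$. Its cell probabilities are positive and continuously differentiable in $\delta$. We claim that its Fisher information for $\delta$ is $\lesssim M$, for every $\delta$ and every configuration of covariates. The argument moves the derivative onto the latent variables by integration by parts, a device familiar from Malliavin calculus.

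Fix the covariates and a statistic $T(Y)$. Its conditional mean $\Psi=E(T\mid Q)$ is a multilinear function of the $Q_j=Q(\mu_j)$, with partial derivatives
$$\Psi_j=E(Ts_j\mid Q),\qquad s_j=\frac{Y_j-Q_j}{Q_j(1-Q_j)}.$$
Write $Q'=\sum_{k\ge0}\epsilon_kG_k$, where $\epsilon_0=1$, $G_0=Z'$ and $G_k=\sigma_Z\lambda_k'^{1/2}L_k$ for $k\ge1$. Then
\begin{equation}\label{deriv}
\frac d{d\delta}E_\delta T=-\frac1{1-\delta}\sum_{k\ge0}E\Big\{\epsilon_k\sum_j\Psi_jV(\mu_j)(FG_k)(\mu_j)\Big\}.
\end{equation}
Let $\gamma_k=\max_Z\sup_{\Omega'}|G_k|$. There is $\rho'<\rho$ such that $2z-1\in E_{\rho'}$ for $z\in\Omega'$, and there $|L_k(z)|\le(2k+1)^{1/2}\rho'^k$. Lemma \ref{expansion} thus gives $\sum_k\gamma_k<\infty$.

For each value of $Z$, Lemma \ref{approx} gives $FG_k=g_k+r_k$, where $g_k$ is a polynomial and
$$\|g_k\|_\cG\lesssim\gamma_k\sqrt M,\qquad\sup_I|r_k|\lesssim\gamma_k\sqrt{M/m}.$$
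The contribution of $r_k$ to the $k$th expectation in (\ref{deriv}) is
$$E\Big\{T\epsilon_k\sum_js_jV(\mu_j)r_k(\mu_j)\Big\}.$$
Given the latent variables, the $s_j$ are independent, centered and bounded. This contribution is therefore $\lesssim\gamma_k\sqrt M(ET^2)^{1/2}$ in absolute value.

Now write $g_k$ as a finite sum $\sum_{l\ge1}c_{kl}\sigma_Z\lambda_l'^{1/2}h_l$, with coefficients depending on $Z$. Since $\sigma_Z^2\lambda_l'\asymp\lambda_l$, we have $\sum_lc_{kl}^2\lesssim\gamma_k^2M$. By the chain rule,
$$\sum_j\Psi_jV(\mu_j)g_k(\mu_j)=\sum_lc_{kl}\frac{\partial\Psi}{\partial\epsilon_l}.$$
Let $S_l=-\varpi'(\epsilon_l)/\varpi(\epsilon_l)$ and $c_{k0}=0$. Integration by parts in each $\epsilon_l$ shows that the contribution of $g_k$ equals
$$E\Big\{\Psi\Big(\epsilon_k\sum_lc_{kl}S_l-c_{kk}\Big)\Big\}.$$
The $S_l$ are independent and centered with a common finite variance. Also $\epsilon_k$ is bounded and $E\Psi^2\le ET^2$. So this contribution too is $\lesssim\gamma_k\sqrt M(ET^2)^{1/2}$ in absolute value.

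Summing over $k$ gives $|dE_\delta T/d\delta|\lesssim\sqrt M(E_\delta T^2)^{1/2}$. Taking $T$ to be the score at the given $\delta$ proves the claim.

It follows that the Hellinger distance between $P_0$ and $P_\delta$ is $\lesssim\delta\sqrt M$. The covariates have the same distribution under both laws, so the total variation distance between the two samples of $n$ clusters is $\lesssim\delta\sqrt{nM}$. Take $\delta=c'(nM)^{-1/2}$ and $\beta'=\beta_\delta$. Since $M\gtrsim1$, a small fixed $c'$ ensures that $\delta\le1/2$, that $\|\beta'-\beta_0\|\le n^{-1/2}$, and that the total variation distance is at most $1/2$. The $l$th slopes differ by $\delta|\beta_{0l}|$. By Le Cam's two-point argument, any estimator errs by at least half this amount with probability at least $1/4$ under one of the two laws.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}(b)}
\begin{proof}
Let $\Theta\subset\mathbb R^p\times(1,\infty)$ be any compact convex set whose interior contains all the values $\theta=(\beta,\phi)$ under consideration. Split the clusters into two halves. Let $\tilde\theta$ be the maximum likelihood estimator over $\Theta$ based on the first two members of each cluster in the first half. These data follow a smooth, identifiable multinomial regression with bounded covariates and nonsingular information. Their law depends on $\theta$ alone, so $\tilde\theta-\theta=O_p(n^{-1/2})$ uniformly.

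With sums over the second half, and tildes denoting evaluation at $\tilde\theta$, put
$$\tilde H=\sum_i\tilde C_i^T\tilde B_i^{-1}\tilde C_i,\qquad
\hat\beta=\tilde\beta+\tilde H^{-1}\sum_i\tilde C_i^T\tilde B_i^{-1}(Y_i-\tilde\mu_i).$$
Set $\hat\beta=\tilde\beta$ if $\tilde H$ is singular. It suffices to work on the event $\|\tilde\theta-\theta\|\le An^{-1/2}$ for fixed $A$, with constants depending on $A$. As $n\ge m$, the points $\tilde\theta$, $\theta$ and $\theta_0=(\beta_0,\phi)$ are then within $O(m^{-1/2})$ of each other.

By (\ref{KN}) and Lemma \ref{expansion}, $B=D+\Xi\Xi^T$, where the $j$th row of $\Xi$ has entries
$$\{\pi_N/(N+1)\}^{1/2}\{P_{N,i}(\mu_j)-\mu_j\},\qquad0\le i\le N<\infty.$$
Since $|P_{N,i}'|\le N+1$ and $\pi_N$ decays geometrically, each row is a uniformly Lipschitz function of $\theta\in\Theta$ in the square-summable norm. The versions of $\Xi$ at the three points thus differ by $O(1)$ in operator norm. The diagonal entries of $D$ are bounded above and away from zero, so
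\begin{equation}\label{compare}
B_i(\tilde\theta)\asymp B_i(\theta)\asymp B_i(\theta_0).
\end{equation}

Let $H^0$ be the sum $\tilde H$ evaluated at $\theta_0$. By (\ref{upper}) and (\ref{three}), each of its summands is $\lesssim H_m$, and each has mean $H_m$. Chebyshev's inequality, applied to $H_m^{-1/2}H^0H_m^{-1/2}$, gives $H^0\gtrsim nH_m$ with probability tending to one. Likewise,
$$b^T\tilde Hb\gtrsim m^{-1}\sum_{i,j}(x_{ij}^Tb)^2\gtrsim n\|b\|^2\quad\text{for all }b$$
with probability tending to one. By (\ref{compare}) and the bound $\|\tilde C_i-C_i(\theta_0)\|\lesssim1$, we also have $b^TH^0b\lesssim b^T\tilde Hb+n\|b\|^2$. Hence $\tilde H\gtrsim nH_m$ with probability tending to one.

Let $r_i=\mu_i-\tilde\mu_i-\tilde C_i(\beta-\tilde\beta)$, whose entries are $O(1/n)$. Then
$$\tilde H^{1/2}(\hat\beta-\beta)=\tilde H^{-1/2}\sum_i\tilde C_i^T\tilde B_i^{-1}(Y_i-\mu_i)+\tilde H^{-1/2}\sum_i\tilde C_i^T\tilde B_i^{-1}r_i.$$
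Given the covariates and $\tilde\theta$, the first term is centered, and its covariance is bounded by (\ref{compare}). The squared norm of the second term is at most $\sum_ir_i^T\tilde B_i^{-1}r_i\lesssim m/n\le1$. This proves the first assertion. The second follows from the Cauchy--Schwarz inequality and Theorem \ref{thm1}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}}
\begin{proof}
We now let the directions $\ell_k$ occur one at a time. With $\lambda_k'$ as above, choose $N_0$ so large that $\sum_k(2k+1)\lambda_k'\le1-t$. Let
$$Q^*(u)=\begin{cases}
P_{N,i}(u)&\text{with probability }\pi_N/(N+1),\\
u\pm\ell_k(u)/\sqrt{2k+1}&\text{with probability }(2k+1)\lambda_k'/2\text{ each},\\
u&\text{otherwise},
\end{cases}$$
where $1\le N\le N_0$, $0\le i\le N$ and $k\ge1$. The first two lines have total probability at most 1. Since $|L_k|\le\sqrt{2k+1}$ on $[0,1]$, every value of $Q^*$ is a strictly increasing distribution function on $[0,1]$. By (\ref{Z}), $Q^*$ satisfies (\ref{Q}).

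Consider the operator $\cA=V(u)\partial_u^2-V(v)\partial_v^2$. It annihilates each $\ell_k(u)\ell_k(v)$. Hence $\cA K=0$ for every value of the odds ratio above 1. The operator also preserves the finite-dimensional space
$$\cP=\mathrm{span}\{\ell_j(u)\ell_k(v):1\le j,k\le N_0\}.$$
Since $P_{N,i}(u)-u$ lies in the span of $\ell_1,\dots,\ell_N$, we always have
\begin{equation}\label{annihilate}
\cA\big[\{Q^*(u)-u\}\{Q^*(v)-v\}\big]\in\cP.
\end{equation}

The derivatives of $K(\mu_j,\mu_k)$ with respect to $\beta$ in the directions $e$ and $\beta_0$ are given by
$$\Gamma_0=V(u)K_u+V(v)K_v,\qquad\Gamma_1=V(u)\logit(u)K_u+V(v)\logit(v)K_v.$$
We claim that $\cA\Gamma_0$ and $\cA\Gamma_1$ are linearly independent modulo $\cP$ on the interior of $I^2$. By Lemma \ref{expansion}, $K$ is analytic near $[0,1]^2$, so any linear relation extends to $(0,1)^2$.

Fix $u$ and let $v\downarrow0$. As $K(u,0)=0$, the function $\cA\Gamma_0$ tends to zero, and so does every member of $\cP$. On the other hand, $V(v)(V\logit)''(v)\to1$, which gives
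$$\cA\Gamma_1\to-K_v(u,0)=u-\frac{\phi u}{1+(\phi-1)u}\ne0.$$
So $\cA\Gamma_1$ does not occur in any relation. Next, integration by parts and the identity $\int_0^1L_k\ell_{k+1}=-\int_0^1L_{k+1}\ell_k$ give
\begin{multline*}
\iint_{[0,1]^2}(\cA\Gamma_0)\,h_k(u)h_{k+1}(v)\,du\,dv\\
=2(k+1)\Big\{\frac{\lambda_{k+1}}{(k+1)(k+2)}-\frac{\lambda_k}{k(k+1)}\Big\}\int_0^1L_{k+1}\ell_k.
\end{multline*}
This is nonzero because $0<\lambda_{k+1}\le\lambda_k$ and $\ell_k$ has degree exactly $k+1$. For $k>N_0$, the same integral of any member of $\cP$ is zero. The claim follows.

There are consequently smooth functions $\psi_0$ and $\psi_1$, compactly supported in the interior of $I^2$ and orthogonal to $\cP$, such that $\iint\psi_r\cA\Gamma_{r'}=1\{r=r'\}$. Put $W_r=\cA^*\psi_r$, where $\cA^*$ is the formal adjoint. Let $\mu_j^0$ be the mean at $\beta_0$ and $\mu_j$ the mean at $\beta$. For one cluster, and $r=0,1$, define
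\begin{align*}
U_r&=\frac1{m(m-1)}\sum_{j\ne k}\frac{W_r(\mu_j^0,\mu_k^0)}{f(\mu_j^0)f(\mu_k^0)}\{(Y_j-\mu_j)(Y_k-\mu_k)-K(\mu_j,\mu_k)\},\\
U_\perp&=\frac1m\sum_j\tilde x_j(Y_j-\mu_j).
\end{align*}
The weights are bounded. The function $U_\perp$ takes values in the orthogonal complement of $\{e,\beta_0\}$, so $U=(U_0,U_1,U_\perp)$ has $p$ components. It is unbiased under every admissible law. The estimating equations set its sum over clusters to zero.

Let $\dot U$ be the expected Jacobian at $\beta_0$, which depends neither on $m$ nor on the admissible law. Its $U_\perp$ block is $-E\{V(\mu)\tilde x\tilde x^T\}$, with null space $\mathrm{span}\{e,\beta_0\}$. In the direction $se+s'\beta_0$, the expected derivative of $(U_0,U_1)$ is $-(s,s')$. So $\dot U$ is nonsingular. The expected derivative with respect to $\phi$ is zero, because $\iint W_rK=\iint\psi_r\cA K=0$ for every odds ratio above 1. The function $U$ is smooth in the parameters, with locally bounded derivatives. The usual expansion of estimating equations now proves (a), with limiting covariance $\dot U^{-1}\mathrm{cov}(U)\dot U^{-T}$.

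Under the law generated by $Q^*$, the pairs $(x_j,Y_j)$ are independent and identically distributed given $Q^*$. By (\ref{annihilate}),
$$E(U_r\mid Q^*)=\iint\psi_r\,\cA\big[\{Q^*(u)-u\}\{Q^*(v)-v\}-K(u,v)\big]\,du\,dv=0.$$
Also $E(U_\perp\mid Q^*)=0$, since $E(\tilde x\mid\mu)=0$. Given $Q^*$, each component of $U$ is therefore a centered U-statistic of order at most two with a bounded kernel. Its variance is $O(1/m)$, which gives the upper bound in (b).

For the lower bound, note that $|\ell_k|\le1$. Thus, on a neighborhood of $I$, the values of $Q^*$ stay in a fixed compact subset of $(0,1)$. Their derivatives are uniformly bounded. In the family of laws generated by $Q^*$, the Fisher information for $\beta$ is then $O(m)$ even if $Q^*$ is observed. The covariance obtained from an unbiased estimating function is at least the inverse of the Fisher information, which completes (b).
\end{proof}

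\noindent{\large\bf References}
\begin{description}
\item Baker, R. (2008). An order-statistics-based method for constructing multivariate distributions with fixed marginals. \emph{Journal of Multivariate Analysis} \textbf{99}, 2312--2327.

\item Baker, R. (2014). Copulas from order statistics. arXiv:1412.0948.

\item Carey, V., Zeger, S. L. \& Diggle, P. (1993). Modelling multivariate binary data with alternating logistic regressions. \emph{Biometrika} \textbf{80}, 517--526.

\item Chaganty, N. R. \& Joe, H. (2006). Range of correlation matrices for dependent Bernoulli random variables. \emph{Biometrika} \textbf{93}, 197--206.

\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} \textbf{34}, 305--334.

\item Derriennic, M. M. (1981). Sur l'approximation de fonctions int\'egrables sur $[0,1]$ par des polyn\^omes de Bernstein modifi\'es. \emph{Journal of Approximation Theory} \textbf{31}, 325--343.

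\item Gao, X. \& Yi, G. Y. (2012). Simultaneous model selection and estimation for mean and association structures with clustered binary data. arXiv:1208.4379.

\item Hansen, B. E. \& Lee, S. (2019). Asymptotic theory for clustered samples. \emph{Journal of Econometrics} \textbf{210}, 268--290.

\item Liang, K.-Y. \& Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} \textbf{73}, 13--22.

\item Liang, K.-Y., Zeger, S. L. \& Qaqish, B. (1992). Multivariate regression analyses for categorical data (with discussion). \emph{Journal of the Royal Statistical Society, Series B} \textbf{54}, 3--40.

\item Lipsitz, S. R., Laird, N. M. \& Harrington, D. P. (1991). Generalized estimating equations for correlated binary data: using the odds ratio as a measure of association. \emph{Biometrika} \textbf{78}, 153--160.

\item Plackett, R. L. (1965). A class of bivariate distributions. \emph{Journal of the American Statistical Association} \textbf{60}, 516--522.

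\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numerical Mathematics} \textbf{60}, 901--915.

\item Walsh, J. L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.

\item Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Annals of Statistics} \textbf{39}, 389--417.

\item Wang, L., Zhou, J. \& Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} \textbf{68}, 353--360.

\item Xie, M. \& Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. \emph{Annals of Statistics} \textbf{31}, 310--347.
\end{description}
\end{document}
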